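# The cost of high frequency in learning low-rank sine networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang et al. [12] showed that one gradient step learns the feature of $\sin\langle u,x\rangle$ from Gaussian inputs when $\|u\|\le 2$. At a large frequency $\omega=\|u\|$, this target is a standard hard instance, with cost exponential in $\omega^2$. We study targets with $k$ sine neurons whose frequencies span a hidden subspace of dimension $r$. We fix $k$ and $r$ and assume a Diophantine condition that random frequencies satisfy with high probability.

With Gaussian label noise of constant variance, the cost is $\exp(\tilde\Theta(\omega^{2r/(2k-r)}))$, up to a polynomial in the input dimension. At fixed rank, more neurons therefore make the target easier. The upper bound uses one gradient step on sinusoids of the labels, followed by regression on the learnt subspace. The lower bound holds for statistical-query algorithms in sufficiently high dimension.

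For $k>r$ and noise level $\omega^{-\beta}$, the algorithm runs in polynomial time when $\beta\ge r/(k-r)$. Under the learning-with-errors assumption, no algorithm does so for smaller $\beta$. Finally, we let the width grow. For Gaussian frequencies and amplitudes, fixed rank and constant noise, width of order $\log\omega$ is sufficient for polynomial cost, and it is necessary for statistical-query algorithms.

## 1. Introduction

Periodic functions are the standard example of targets that a shallow network represents easily but that are hard to learn. Under Gaussian inputs in $\mathbb R^d$, the information that a gradient carries about $\sin\langle u,x\rangle$ is exponentially small in $\min(\|u\|^2,d)$ [17]. With a little label noise and a large enough frequency, lattice assumptions rule out every polynomial-time algorithm [19].

We build on the positive result of Hwang et al. [12]. Following Damian et al. [6], they trained the first layer of a sine network by a single gradient step. They stressed that a periodic feature has a magnitude as well as a direction. Their theorem covers one neuron of frequency at most $2$, and sums of neurons appear only in their experiments.

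Our goal is to determine the cost of learning a sine network at high frequency. We find that arithmetic relations between the magnitudes decide how hard it is to find the directions. For an unknown unit vector $u$, compare

$$\sin(\omega\langle u,x\rangle)+\sin(2\omega\langle u,x\rangle)\qquad\text{and}\qquad \sin(\omega\langle u,x\rangle)+\sin(\sqrt2\,\omega\langle u,x\rangle).$$

In high dimension and with constant noise, the statistical-query cost of the first target is $\exp(\Theta(\omega^2))$. That of the second is $\exp(\Theta((\omega\log\omega)^{2/3}))$. If the noise level is at most $1/\omega$, the second target is learnable in polynomial time.

The reason is that a nonlinear function of the label contains integer combinations of the frequencies. When there are more rationally independent frequencies than dimensions, some nonzero combinations are slow, and a low-frequency neuron can detect them. Slow combinations have large coefficients, however, and noise damps them. The balance between these two effects gives an explicit exponent $M$.

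For a fixed link function and rank, and frequencies that satisfy the regularity condition of Section 2, we prove the following.

- One gradient step and a low-dimensional regression learn the target at cost $\mathrm{poly}(d/\epsilon)\,e^{O(M)}$ (Theorem 1).
- When $\log\omega\ll M\le d$ and the noise level is at least $e^{-\omega}$, statistical-query algorithms need cost $e^{\Omega(M)}$. Correlational queries, which model square-loss gradients, need $e^{\Omega(\min(\omega^2,d))}$ even without noise (Theorem 2).
- Under the learning-with-errors assumption, the noise exponent at which our algorithm becomes polynomial is optimal among all algorithms (Theorem 3).

Theorem 4 treats random networks of growing width and fixed rank. It shows that logarithmically many neurons remove the barrier even at constant noise.

## 2. Setup

The input is $x\sim\mathcal N(0,I_d)$. The label is $y=f^*(x)+\sigma\xi$, where $\sigma\in[0,1]$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$. The risk of a predictor $\hat f$ is $\mathbb E_x(\hat f(x)-f^*(x))^2$. The target is

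$$f^*(x)=F(\langle u_1,x\rangle,\dots,\langle u_k,x\rangle),\qquad u_j=\omega\,Og_j. \tag{1}$$

Here $O\in\mathbb R^{d\times r}$ has orthonormal columns and is unknown, $G=(g_1,\dots,g_k)\in\mathbb R^{r\times k}$ with $r\le k$, and $\omega\ge3$.

The link $F$ is a real trigonometric polynomial on $\mathbb T^k=(\mathbb R/2\pi\mathbb Z)^k$. We assume that its Hessian is nonsingular at every global maximiser. This covers every shallow sine network $\sum_j a_j\sin(\theta_j+\phi_j)$ with nonzero $a_j$. It also covers the links used in the experiments of [12], and Fourier multiplicative filter networks [9] with nondegenerate maxima. We write $\bar F$ and $\mathrm{Var}(F)$ for the mean and variance of $F$ under the uniform probability measure $d\theta$.

**The exponent.** Let $\tau=(k-r)/r$ and $\psi(\rho)=\rho\log(1+\sigma^2\rho)$. If $k>r$, define $t>1$ and $M$ as the unique solution of

$$M=\omega^2t^{-2\tau}=\psi(t)+\log\omega. \tag{2}$$

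If $k=r$, put $t=1$ and $M=\omega^2$. For $k>r$ and $\sigma=\omega^{-\beta}$, solving (2) gives three regimes. A constant $\sigma>0$ belongs to the first, and $\sigma=0$ to the last.

| Noise exponent | Order of $M$ |
|---|---|
| $0\le\beta<\frac{r}{2k-r}$ | $\omega^{\frac{2r}{2k-r}}(\log\omega)^{\frac{2(k-r)}{2k-r}}$ |
| $\frac{r}{2k-r}\le\beta<\frac{r}{k-r}$ | $\omega^{\frac{2(r-\beta(k-r))}{k}}$ |
| $\beta\ge\frac{r}{k-r}$ | $\log\omega$ |

**Regular frequencies.** For $\kappa\in(0,1]$, we call $G$ *$\kappa$-regular* if its $r$ singular values lie in $[\kappa,1/\kappa]$ and

$$\|Gn\|\ge\kappa\max\left\{\|n\|^{-k},\ t^{-\tau}(1+\|n\|/t)^{-k}\right\}\quad\text{for all } n\in\mathbb Z^k\setminus\{0\}. \tag{3}$$

A standard Gaussian $G$ is $\kappa$-regular with probability at least $1-\delta$, for a $\kappa$ independent of $\omega$ and $\sigma$ (Lemma 6). Any $G$ of rank $r$ with $\|Gn\|\ge c\|n\|^{-\tau}$ for all $n\neq0$ is regular for every $\omega$ and $\sigma$. An example is $G=(1,\sqrt2)$.

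> **Algorithm 1** Training with rank $r$, width $m$, label bandwidth $S$, mesh $h$ (with $1/h$ an integer), and two independent datasets of size $N$.
>
> 1. For $j\le m$, draw $w_j\sim\mathcal N(0,I_d/d)$ and $s_j\sim\mathrm{Unif}[-S,S]$. Discard the neurons with $\|w_j\|>2$.
> 2. On the first dataset, compute
> $$\hat\gamma_j=\nabla_w\Big(\frac1N\sum_{l=1}^N e^{\mathrm i s_jy_l}\,e^{\mathrm i\langle w,x_l\rangle+\|w\|^2/2}\Big)\Big|_{w=w_j}.$$
> 3. Let $\hat O$ hold the top $r$ left singular vectors of the matrix with columns $\mathrm{Re}\,\hat\gamma_j$ and $\mathrm{Im}\,\hat\gamma_j$.
> 4. Tile $[-1/h,1/h]^r$ by cubes $B$ of side $h$, and let $p_B$ be the standard Gaussian measure of $B$. Using the second dataset, return
> $$\hat f(x)=\sum_B\frac{\mathbb 1_B(\hat O^\top x)}{Np_B}\sum_{l=1}^N y_l\,\mathbb 1_B(\hat O^\top x_l).$$

Step 2 is the first-layer gradient of [12] in complex notation, with two changes. The labels are replaced by $\cos(s_jy)$ and $\sin(s_jy)$, and each neuron is scaled by $e^{\|w\|^2/2}$. The algorithm does not use $F$ or $G$, except through the choice of its parameters.

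**Models for the lower bounds.** An algorithm *weakly learns* if, for every $O$, it returns a predictor of risk at most $\mathrm{Var}(F)/2$ with probability at least $2/3$. It may know $F,G,\omega$ and $\sigma$.

A statistical query (SQ) is a measurable $\phi:\mathbb R^d\times\mathbb R\to[-1,1]$. It is answered by any number within a given tolerance of $\mathbb E\,\phi(x,y)$. A correlational query (CSQ) asks instead for $\mathbb E[y\,\phi(x)]$, where $\mathbb E\,\phi(x)^2\le1$.

We use the following form of the learning-with-errors (LWE) assumption. It follows from the standard form with polynomial modulus by the reductions of [16, 10].

> **LWE.** Fix any constant $B>0$, and draw a secret $\mathbf s\in\{\pm1\}^\ell$ uniformly. No circuit family of size $\mathrm{poly}(\ell)$ distinguishes, with constant advantage, uniform samples on $\mathbb T^{\ell+1}$ from samples $(\mathbf a,\langle\mathbf a,\mathbf s\rangle+e)$ with $\mathbf a\sim\mathrm{Unif}(\mathbb T^\ell)$ and $e\sim\mathcal N(0,\ell^{-B})$.

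## 3. Theoretical Results

In Theorems 1–3, we fix $F,k,r,\kappa$ and a failure probability $\delta$. The positive constants $c$ and $C$ depend only on these.

**Theorem 1** *Let $\omega\ge C$, $d\ge r$, $\sigma\in[0,1]$ and $\epsilon\in(0,1/2]$, and let $G$ be $\kappa$-regular. With suitable parameters, Algorithm 1 has risk at most $\epsilon$ with probability at least $1-\delta$, for every $O$. It uses at most*

$$(d/\epsilon)^C\,e^{CM}$$

*samples, neurons and arithmetic operations.*

In particular, a noiseless regular target with $k>r$ is learnt in time polynomial in $d$, $\omega$ and $1/\epsilon$. The next theorem shows that $M$ is the right exponent, and that transforming the labels is essential.

**Theorem 2** *Let $\omega,d\ge C$, and let $G$ be $\kappa$-regular.*

*(a) Suppose that $\sigma\ge e^{-\omega}$ and $C\log\omega\le M\le d$. Every SQ algorithm that weakly learns with tolerance at least $e^{-cM}$ makes at least $e^{d/16}$ queries.*

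*(b) For any $\sigma\in[0,1]$, every CSQ algorithm that weakly learns with tolerance at least $e^{-c\min(\omega^2,d)}$ makes at least $e^{d/16}$ queries.*

Lattice methods can beat SQ bounds for a periodic neuron with exponentially small noise [19]. It is therefore useful to have a lower bound against all algorithms.

**Theorem 3** *Assume LWE. Fix $a>0$ and $\beta\ge0$ with $\beta(k-r)<r$. Let $d=\lceil\omega^a\rceil$ and $\sigma=\omega^{-\beta}$, and let $G=G(\omega)$ be $\kappa$-regular. No algorithm with training and prediction time polynomial in $\omega$ weakly learns for all large $\omega$.*

For $k>r$, Theorems 1 and 3 give a sharp threshold. Under LWE, this family of regular targets is learnable in polynomial time if and only if $\beta\ge r/(k-r)$.

The last theorem lets $k$ grow. Its link is the random Fourier feature model

$$F(\theta)=\frac1{\sqrt k}\sum_{j=1}^k(a_j\cos\theta_j+a_{k+j}\sin\theta_j),\qquad a\sim\mathcal N(0,I_{2k}). \tag{4}$$

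**Theorem 4** *Fix $r$ and $\delta$, and let $F$ be given by (4). All constants below are independent of $k$.*

*(a) Fix $\kappa\in(0,1]$. Suppose that $\frac1k\sum_j\|g_j\|^2\le1/\kappa$, and that there is no approximate period, in the sense that*

$$\mathcal K(z):=\frac1k\sum_{j=1}^k\cos(\omega\langle g_j,z\rangle)\le1-\kappa\quad\text{whenever } 1\le\|z\|\le\omega.$$

*Let $\omega\ge C$, $\sigma\in[0,1]$ and $\epsilon\in(0,1/2]$. With probability at least $1-\delta$ over $a$, the data and the initialisation, Algorithm 1 reaches risk $\epsilon$ at cost $(dk\omega/\epsilon)^C$. If $k\ge C\log\omega$, a standard Gaussian $G$ meets the hypotheses with $\kappa=1/(2r)$, with probability at least $1-\delta$.*

*(b) Fix $\sigma\in(0,1]$ and $A\ge1$. There are $c,C>0$ with the following property. Let $k\le c\log\omega$, $\omega\ge C$ and $d\ge C\log\omega$, and let $G$ be standard Gaussian. With probability at least $1-\delta$ over $G$ and $a$, every SQ algorithm that weakly learns with tolerance at least $\omega^{-A}$ makes at least $e^{d/16}$ queries.*

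The four theorems are proved in Appendices A–D.

## 4. Related Works and Future Works

The hardness of periodic targets has been established for gradient methods [17, 1], for statistical queries [18], and under lattice assumptions [2, 19, 10]. On the algorithmic side, Song et al. [19] learn one periodic neuron with exponentially small noise by lattice reduction. Diakonikolas and Kane [8] learn positive sums of cosines at a cost exponential in the frequency. Liu [14] recovers sums of ridge functions using queries. To our knowledge, the rates in (2) and the thresholds in noise and width are new.

Transforming labels to reveal a hidden subspace is a known idea [4]. It underlies the generative exponent and the generative leap [7, 5], which describe how the cost grows with $d$ for a fixed target; see [13] for spherically symmetric inputs. Here the target varies with $\omega$, and the factors that are constant for a fixed target dominate the cost. Up to scaling, the statistic in Algorithm 1 is that of the Fourier method of Zhu and Zeng [21]. Our contribution is to determine its size at high frequency and to prove matching lower bounds.

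Three further ideas are borrowed. Lifting uniform LWE samples to Gaussian ones follows Gupte et al. [10]. Converting one noise model into another through a signed kernel and rejection sampling follows Lou et al. [15]. The integration-by-parts identity in Appendix D is standard in spin glass theory [20].

Our results have several limitations. The rank is fixed, and the degree of the polynomial in Theorem 1 depends on $F$ and $\kappa$. The rate $M$ is shown to be optimal only for SQ algorithms; under LWE we obtain the threshold. Algorithm 1 uses a singular value decomposition and a histogram, so it is not end-to-end gradient descent. It would be interesting to know whether a deep sine network finds the slow combinations without an explicit transformation of its labels.

## Appendix A. Proof of Theorem 1

The constants $c$ and $C$ may change from line to line, and $\omega$ is always sufficiently large. We first explain the plan. Write $z=O^\top x$, and for $v\in\mathbb R^r$ define

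$$\Phi_s(v)=\mathbb E\left[e^{\mathrm isy}\,e^{\mathrm i\langle v,z\rangle+\|v\|^2/2}\right].$$

Integrating out the part of $x$ orthogonal to $O$ gives

$$\gamma_j:=\mathbb E[\hat\gamma_j\mid s_j,w_j]=O\,\nabla\Phi_{s_j}(O^\top w_j). \tag{5}$$

So every population gradient lies in the hidden subspace, and the question is how large it is. For $n\in\mathbb Z^k$, put

$$\lambda_n=\omega Gn,\qquad J_n(s)=\int_{\mathbb T^k}e^{\mathrm isF(\theta)-\mathrm i\langle n,\theta\rangle}d\theta,\qquad b_n(s)=e^{-\sigma^2s^2/2}J_n(s).$$

The Fourier series of $e^{\mathrm isF}$ converges absolutely, so

$$\Phi_s(v)=\sum_{n\in\mathbb Z^k}b_n(s)\,e^{-\|\lambda_n\|^2/2-\langle\lambda_n,v\rangle}. \tag{6}$$

This series can be differentiated in $v$ term by term. We will find terms of size $e^{-O(M)}$ in every direction, and then show that the other terms cannot cancel them.

We use the following facts throughout:

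$$a\psi(\rho)\le\psi(a\rho)\le a^2\psi(\rho)\ \ (a\ge1),\qquad \max\{\psi(t),\log\omega\}\le M,\qquad t\le\omega^r. \tag{7}$$

If $k>r$, we also have $t\ge\log\omega$, because (2) gives $\omega^2\le t^{2\tau}(t^2+\log\omega)$.

Call the model *$(p,S,\eta)$-visible* if, for every unit $e\in\mathbb R^r$, there are $|s|\le S$ and a multi-index $|\alpha|\le p$ with $|\partial^\alpha\partial_e\Phi_s(0)|\ge\eta$.

**Lemma 5 (Visible models are learnt)** *Let $f^*$ be any function of $O^\top x$ that is bounded by $L$ and $L$-Lipschitz. Suppose that the model is $(p,S,\eta)$-visible, where $S,L\ge1\ge\eta$. Then Algorithm 1 reaches risk $\epsilon\le1/2$ with probability at least $1-\delta$, at cost $(dSL/(\eta\epsilon))^C$. Here $C$ depends only on $r,p,\delta$.*

**Proof** For $\|v\|\le1$, the derivatives of $\Phi_s$ of order at most $p+2$ are bounded by $C$, and $\|\partial_s\nabla\Phi_s\|\le CL$.

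Fix $e$ and take $s$ from the definition of visibility. By equivalence of norms on polynomials, the degree-$p$ Taylor polynomial of $\partial_e\Phi_s$ has supremum at least $c\eta\rho^p$ on the ball of radius $\rho\le1$. The remainder is at most $C\rho^{p+1}$. Take $\rho$ to be a small constant times $\eta/\sqrt d$. We obtain a point $(s,v)$ in

$$D=[-S,S]\times\{\|v\|\le d^{-1/2}\}$$

with $|\partial_e\Phi_s(v)|\ge\eta_1:=c(\eta/\sqrt d)^{p+1}$. The modulus stays above $\eta_1/2$ at all points of $D$ within distance $\rho_1=c\eta_1/L$.

The two components of $w_j$, along $O$ and orthogonal to it, are independent. The latter has squared norm at most $3$ with probability at least $2/3$. Hence the retained pairs $(s_j,O^\top w_j)$ have density at least $c/S$ on $D$. For $m=\lceil(S/\rho_1)^C\rceil$, a union bound over a net shows that those lying in $D$ are $\rho_1$-dense in it, with probability at least $1-\delta/3$.

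Let $\hat\Gamma$ be the matrix of step 3 and $\Gamma$ its population version. On this event, (5) shows that $\Gamma$ has the same column space as $O$, and that its $r$-th singular value is at least $\eta_1/2$. Also $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le Cmd/N$. Put $\hat P=\hat O\hat O^\top$. Optimality of the truncated singular value decomposition gives $\|(I-\hat P)\Gamma\|_F\le2\|\hat\Gamma-\Gamma\|_F$. Therefore, with probability at least $1-\delta/3$,

$$\mathbb E_x\big(f^*(x)-f^*(\hat Px)\big)^2\le L^2\|(I-\hat P)O\|_F^2\le\frac{CL^2md}{N\eta_1^2}.$$

Step 4 is an unbiased estimate of the orthogonal projection of $f^*$ onto the span of the functions $\mathbb 1_B(\hat O^\top x)$. The function $f^*(\hat Px)$ is within $CLh$ of this span in $L^2$. Each of the $(2/h^2)^r$ cubes adds at most $(L^2+1)/N$ to the variance. So the expected risk over the second dataset is at most

$$CL^2\left(\frac{md}{N\eta_1^2}+h^2+\frac{h^{-2r}}{N}\right).$$

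Choose $h$ and then $N$ to make this at most $\epsilon\delta/3$, and apply Markov's inequality. ■

We next study the arithmetic of the frequencies.

**Lemma 6 (Random frequencies are regular)** *There is $\kappa=\kappa(k,r,\delta)>0$ such that, for each $\omega$ and $\sigma$, a standard Gaussian $G$ is $\kappa$-regular with probability at least $1-\delta$.*

**Proof** The condition on the singular values holds with probability tending to $1$ as $\kappa\to0$. Since $Gn\sim\mathcal N(0,\|n\|^2I_r)$, we have $P(\|Gn\|\le a)\le(a/\|n\|)^r$. So (3) fails with probability at most

$$\kappa^r\sum_{n\ne0}\|n\|^{-(k+1)r}+\kappa^rt^{r-k}\sum_{n\ne0}\|n\|^{-r}(1+\|n\|/t)^{-kr}.$$

The first sum converges. Splitting the second at $\|n\|=t$ shows that it is at most $Ct^{k-r}$; recall that $t=1$ when $k=r$. The total is at most $C\kappa^r$, with $C$ depending only on $k$ and $r$. ■

From now on, $G$ is $\kappa$-regular. Define a norm on $\mathbb R^k$ by

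$$\|n\|_*=\max\{\|n\|/t,\ t^\tau\|Gn\|\}.$$

For integer $n$, the second entry equals $\|\lambda_n\|/\sqrt M$.

**Lemma 7 (Slow combinations)** *(a) For every unit $e\in\mathbb R^r$, there is $n\in\mathbb Z^k$ with $\|n\|_*\le C$ and $\langle e,\lambda_n\rangle\ge\sqrt M$.*

*(b) For $K\ge1$, at most $C_K$ integer vectors satisfy $\|n\|_*\le K$. Their frequencies $\lambda_n$ are at pairwise distance at least $\kappa(1+2K)^{-k}\sqrt M$.*

**Proof** By (3), every nonzero integer vector has $\|n\|_*\ge\kappa2^{-k}$. A volume argument gives the count in (b). Applying (3) to $n-n'$ gives the separation.

The unit ball of $\|\cdot\|_*$ contains every $n_0+n_1$ with $n_0\in\ker G$, $\|n_0\|\le t/2$, $n_1\perp\ker G$ and $\|n_1\|\le\kappa t^{-\tau}/2$. Its volume is therefore at least $c\,t^{k-r}t^{-\tau r}=c$.

Minkowski's second theorem [3] says that this volume, times the product of the successive minima of $\mathbb Z^k$, is at most $2^k$. The first minimum is bounded below, so there are $k$ linearly independent integer vectors of norm at most $C$. Rounding coordinates in this basis shows that every point of $\mathbb R^k$ is within $\|\cdot\|_*$-distance $C_1$ of $\mathbb Z^k$, for a constant $C_1$.

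Apply this to $(C_1+1)t^{-\tau}G^+e$, where $G^+$ is the pseudoinverse. The resulting integer vector satisfies $\|n\|_*\le C$ and $t^\tau\langle e,Gn\rangle\ge1$. ■

The next two lemmas show that $\psi$ measures the effect of noise. For $\sigma>0$, let $\pi(y\mid\theta)$ be the density of $\mathcal N(F(\theta),\sigma^2)$, and put $\pi_n(y)=\int\pi(y\mid\theta)e^{-\mathrm i\langle n,\theta\rangle}d\theta$.

**Lemma 8 (Upper bounds on harmonics)** *For all $n$ and all real $s$, we have $|b_n(s)|\le e^{-\|n\|+C|s|}$ and $|b_n(s)|\le e^{-c\psi(\|n\|)}$. If $\sigma>0$, then also $\|\pi_n\|_{L^1}\le e^{-c\psi(\|n\|)}$.*

**Proof** Assume $n\ne0$, and shift the contour from $\theta$ to $\theta-\mathrm i\eta n/\|n\|$. The character gains a factor $e^{-\eta\|n\|}$. On the new contour, $|\mathrm{Im}\,F|\le C_1\sinh(C_2\eta)$, since $F$ is a real trigonometric polynomial. Taking $\eta=1$ gives the first bound.

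For $\sigma>0$, the analytic continuation of $\pi(\cdot\mid\theta)$ has $L^1$ norm $\exp((\mathrm{Im}\,F)^2/2\sigma^2)$. Hence

$$\|\pi_n\|_{L^1}\le\exp\left(-\eta\|n\|+\frac{C_1^2\sinh^2(C_2\eta)}{2\sigma^2}\right). \tag{8}$$

Put $l=\log(1+\sigma^2\|n\|)$ and $\eta=c_0l$. We have $\sinh a\le ae^a$ and $\sigma^2\|n\|=e^l-1\ge le^{l/2}$. So if $C_1^2C_2^2c_0\le1$ and $4C_2c_0\le1$, the second term in (8) is at most $\eta\|n\|/2$. This proves the last bound.

The second bound follows from $b_n(s)=\int e^{\mathrm isy}\pi_n(y)\,dy$. It is trivial when $\sigma=0$. ■

**Lemma 9 (Lower bound on harmonics)** *For every nonzero $n\in\mathbb Z^k$, there are an integer $1\le j\le C$ and a real $|s|\le C\|n\|$ such that*

$$|b_{jn}(s)|\ge c\,\|n\|^{-k/2}e^{-C\psi(\|n\|)}.$$

**Proof** We first bound $J_{jn}$. The maximisers of $F$ are isolated, so there are finitely many, say $q$. Surround them by disjoint balls $B_1,\dots,B_q$ on which $F$ is strongly concave. Choose a smooth compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ near $\max F$, such that $\chi\circ F$ is supported inside these balls.

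For all sufficiently small $\mu\in\mathbb R^k$, the phase $F(\theta)-\langle\mu,\theta\rangle$ has exactly one critical point in each $B_l$. At that point $\chi\circ F=1$ and the Hessian is negative definite. The stationary phase formula [11, Theorem 7.7.5] gives, uniformly in $\mu$ as $s\to\infty$,

$$\int_{B_l}\chi(F)\,e^{\mathrm is(F-\langle\mu,\theta\rangle)}d\theta=e^{-\mathrm i\pi k/4}s^{-k/2}\left(a_l(\mu)e^{\mathrm is\phi_l(\mu)}+O(1/s)\right).$$

Here $\phi_l(\mu)$ is the critical value, and $c\le a_l(\mu)\le C$.

Take $s_1=C_1\|n\|$ with $C_1$ large, and $\mu=n/s_1$. By Dirichlet's pigeonhole argument, some $1\le j\le6^q$ puts all the numbers $js_1\phi_l(\mu)$ within $\pi/3$ of $2\pi\mathbb Z$. Put $s=js_1$, so that $s\mu=jn$. Each $e^{\mathrm is\phi_l(\mu)}$ then has real part at least $1/2$, and therefore

$$\Big|\int_{\mathbb T^k}\chi(F)\,e^{\mathrm isF-\mathrm i\langle jn,\theta\rangle}d\theta\Big|\ge c\,s^{-k/2}.$$

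Write $\chi(y)=\int\hat\chi(a)e^{\mathrm iay}da$. The integral above equals $\int\hat\chi(a)J_{jn}(s+a)\,da$. Since $|J_{jn}|\le1$ and $\hat\chi$ decays rapidly, the range $|a|>s$ contributes $O(s^{-k})$. So there is a constant $C_2\ge1$ and some $|s'|\le S_1:=C_2\|n\|$ with

$$|J_{jn}(s')|\ge c\|n\|^{-k/2}. \tag{9}$$

If $\sigma^2\|n\|\le1$, then $\sigma^2s'^2\le C\psi(\|n\|)$, and we are done.

Otherwise, put $s_0=\sqrt{\|n\|}/\sigma<S_1$. Interpolate $J_{jn}$ at $p+1$ equally spaced nodes of $[-s_0,s_0]$. The $(p+1)$-th derivative of $J_{jn}$ is bounded by $\|F\|_\infty^{p+1}$. So the interpolation error at $s'$ is at most $(2S_1\|F\|_\infty)^{p+1}/(p+1)!$. For $p=\lceil C_3\|n\|\rceil$ with $C_3$ large, this is at most half the right side of (9).

The absolute values of the Lagrange basis polynomials at $s'$ sum to at most

$$\sum_{l=0}^p\frac{(2S_1)^p}{(2s_0/p)^p\,l!\,(p-l)!}\le\Big(\frac{2eS_1}{s_0}\Big)^p=\Big(2eC_2\sqrt{\sigma^2\|n\|}\Big)^p\le e^{C\psi(\|n\|)}.$$

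Hence some node $s$ has $|J_{jn}(s)|\ge c\|n\|^{-k/2}e^{-C\psi(\|n\|)}$. At that node, $\sigma^2s^2\le\|n\|\le2\psi(\|n\|)$, which completes the proof. ■

It remains to rule out cancellation in (6). Only a bounded number of terms matter, so a differential operator of bounded order can isolate one of them.

**Lemma 10 (No cancellation)** *The model is $(C,\,Ct,\,e^{-CM})$-visible.*

**Proof** Fix a unit vector $e$. Take $n$ from Lemma 7(a), take $j$ and $s$ from Lemma 9, and put $n^0=jn$. Then $|s|\le Ct$ and $\|n^0\|_*\le C$. By (6),

$$\partial_e\Phi_s(v)=\sum_nA_ne^{-\langle\lambda_n,v\rangle},\qquad A_n=-b_n(s)\langle e,\lambda_n\rangle e^{-\|\lambda_n\|^2/2}.$$

The two lemmas and (7) give $|A_{n^0}|\ge e^{-C_0M}$ for a constant $C_0$.

We claim that, for every sufficiently large $K$,

$$\sum_{\|n\|_*>K}|b_n(s)|\,e^{-\|\lambda_n\|^2/4}\le C_K\,e^{(C-cK)M}, \tag{10}$$

where $c$ and $C$ do not depend on $K$. If $k=r$, this follows from $\|\lambda_n\|\ge\kappa\sqrt M\|n\|_*$.

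Let $k>r$. The terms with $\|n\|\le Kt$ have $\|\lambda_n\|>K\sqrt M$. They contribute at most $(3Kt)^ke^{-K^2M/4}$, and $t^k\le e^{CM}$. For $\|n\|>Kt$, the first bound of Lemma 8 gives $|b_n(s)|\le e^{-\|n\|/2}$. Taking its geometric mean with the second bound gives

$$|b_n(s)|\le e^{-cK(\psi(t)+t)}e^{-\|n\|/8}\le e^{-cKM}e^{-\|n\|/8},$$

where we used $t\ge\log\omega$. Summing over $n$ proves (10).

Fix a sufficiently large constant $K$, so that $K\ge\|n^0\|_*$ and the right side of (10) is at most $C_Ke^{-(C_0+1)M}$. Define

$$P(\lambda)=\prod_{\|n\|_*\le K,\ n\ne n^0}\frac{\langle\lambda-\lambda_n,\ \lambda_{n^0}-\lambda_n\rangle}{\|\lambda_{n^0}-\lambda_n\|^2}.$$

This polynomial equals $1$ at $\lambda_{n^0}$ and vanishes at every other $\lambda_n$ with $\|n\|_*\le K$. By Lemma 7(b), its degree and its coefficients are bounded by $C_K$. In particular, $\|\lambda\|\,|P(\lambda)|\le C_Ke^{\|\lambda\|^2/4}$. So (10) gives

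$$\big|P(-\nabla)\,\partial_e\Phi_s(0)\big|=\Big|\sum_nA_nP(\lambda_n)\Big|\ge e^{-C_0M}\big(1-C_Ke^{-M}\big).$$

Since $M\ge\log\omega$, the last factor is at least $1/2$. Hence one of the boundedly many partial derivatives on the left has modulus at least $e^{-CM}$. ■

**Proof of Theorem 1** The target is bounded by $C$ and is $C\omega$-Lipschitz. Apply Lemmas 10 and 5, and use $t\omega\le e^{CM}$. ■

## Appendix B. Proof of Theorem 2

A harmonic with small $\|n\|$ has a high frequency, so its correlation with a fixed query is negligible for almost all $O$. A harmonic with large $\|n\|$ is removed by the noise. We start with a standard packing argument for the first effect.

**Lemma 11 (Few directions correlate with a query)** *Let $\phi:\mathbb R^d\to\mathbb C$ satisfy $\mathbb E|\phi(x)|^2\le1$, let $\zeta^2\ge2e^{-\rho^2/2}$, and let $v$ be uniform on $S^{d-1}$. Then*

$$P_v\left(\big|\mathbb E_x[\phi(x)e^{\mathrm i\rho\langle v,x\rangle}]\big|>\zeta\right)\le2\zeta^{-2}e^{-d/8}.$$

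**Proof** Take $q$ directions in this event whose pairwise inner products are at most $1/2$. The Gram matrix of the corresponding functions $e^{\mathrm i\rho\langle v,x\rangle}$ has unit diagonal. Its other entries lie between $0$ and $e^{-\rho^2/2}\le\zeta^2/2$.

The sum of the squared correlations with $\phi$ is at most the norm of this matrix. So $q\zeta^2\le1+q\zeta^2/2$, and $q\le2\zeta^{-2}$. For a maximal family $v_1,\dots,v_q$, the caps $\{\langle v,v_l\rangle>1/2\}$ cover the event. Each cap has measure at most $e^{-d/8}$. ■

Write $\hat F$ for the Fourier coefficients of $F$. Let $\mathcal D$ be the set of nonzero differences of elements of $\mathrm{supp}\,\hat F\cup\{0\}$.

**Lemma 12 (Query lower bound)** *Let $\mathcal D\subseteq\mathcal I\subset\mathbb Z^k\setminus\{0\}$ with $\mathcal I$ finite. Let $\zeta\in(0,1)$ satisfy $10\zeta\|\hat F\|_1^2<\mathrm{Var}(F)$, and $\zeta^2\ge2e^{-\|\lambda_n\|^2/2}$ for all $n\in\mathcal I$. Consider either*

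- *an SQ algorithm, with $\sigma>0$ and tolerance at least $|\mathcal I|\zeta+\sum_{n\notin\mathcal I\cup\{0\}}\|\pi_n\|_{L^1}$, or*
- *a CSQ algorithm with tolerance at least $\zeta\|\hat F\|_1$.*

*If it weakly learns with $Q$ queries, then $Q+1\ge\zeta^2e^{d/8}/(3|\mathcal I|)$.*

**Proof** Draw $O$ uniformly, so that each $O\lambda_n$ is uniform on a sphere. For an SQ query $\phi$, put $\phi_n(x)=\int\phi(x,y)\pi_n(y)\,dy$. Then $|\phi_n|\le\|\pi_n\|_{L^1}\le1$, and

$$\mathbb E\,\phi(x,y)=\sum_n\mathbb E_x\big[\phi_n(x)e^{\mathrm i\langle O\lambda_n,x\rangle}\big].$$

We answer with the term $n=0$, which does not depend on $O$. By Lemma 11, this answer is valid except with probability at most $p_0=2|\mathcal I|\zeta^{-2}e^{-d/8}$. For a CSQ query, expanding $F$ shows the same for the answer $\bar F\,\mathbb E\phi$.

Fix the coins of the algorithm and run it with these answers. Its queries and its output $\hat f$ are independent of $O$. Clipping $\hat f$ to $[-\|\hat F\|_1,\|\hat F\|_1]$ does not increase the risk, so assume that it is clipped. In $L^2(\mathcal N(0,I_d))$,

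$$\|\hat f-f^*\|^2\ge\|f^*-\bar F\|^2-2\langle\hat f-\bar F,\ f^*-\bar F\rangle.$$

Since $\mathcal D\subseteq\mathcal I$, the first term on the right is at least $\mathrm{Var}(F)-\zeta\|\hat F\|_1^2$. By Lemma 11, the inner product is at most $2\zeta\|\hat F\|_1^2$, except with probability at most $p_0$. The risk then exceeds $\mathrm{Var}(F)/2$. So weak learning requires $(Q+1)p_0\ge2/3$. ■

**Proof of Theorem 2** (a) Put $T=t$ if $k>r$, and $T=\omega^2/\sigma^2$ if $k=r$. Let $\mathcal I=\{n:0<\|n\|\le T\}$, which contains $\mathcal D$ for large $\omega$.

In both cases $\psi(T)\ge M/2$, and regularity gives $\|\lambda_n\|^2\ge\kappa^24^{-k}M$ on $\mathcal I$. For $\|n\|>T$, (7) gives $\psi(\|n\|)\ge M\|n\|/(2T)$. So Lemma 8 yields

$$\sum_{\|n\|>T}\|\pi_n\|_{L^1}\le CT^ke^{-cM}.$$

Take $\zeta=e^{-c_1M}$ with a sufficiently small $c_1\le1/100$. We can make $(\log T)/M$ smaller than any given constant. For $k>r$, this follows from $\log T\le r\log\omega$ and $M\ge C\log\omega$. For $k=r$, it follows from $\log T\le4\omega$ and $M=\omega^2$.

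Since $|\mathcal I|\le(3T)^k$, the tolerance required by Lemma 12 is at most $e^{-cM}$. As $M\le d$, that lemma gives $Q\ge e^{d/16}$.

(b) Take $\mathcal I=\mathcal D$. On this fixed set, (3) gives $\|\lambda_n\|\ge c\omega$. Apply Lemma 12 with $\zeta=e^{-c_1\min(\omega^2,d)}$ and $c_1$ small. ■

## Appendix C. Proof of Theorem 3

The reduction has two steps. We first turn $k$ LWE samples into a Gaussian input together with noisy values of all $k$ phases. We then turn the noisy phases into a label with additive noise. Simply adding noise to $F$ would give an error of fixed polynomial size, which is too large. The next lemma gives an error of any polynomial order.

**Lemma 13 (From phase noise to label noise)** *Fix an integer $q\ge2$. Let $\varepsilon=\varsigma^2/\sigma^2$ be sufficiently small, where $0<\sigma\le1$. There is a randomised map, using a bounded expected number of operations, with the following property. For every $\theta\in\mathbb T^k$, it sends $\theta'=\theta+\mathcal N(0,\varsigma^2I_k)$ to a variable within total variation distance $C_q\varepsilon^q$ of $\mathcal N(F(\theta),\sigma^2)$.*

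**Proof** Let $\Delta$ be the Laplacian in $\theta$, and put $u=(y-F(\theta))/\sigma$. By induction, $\Delta^j\pi=\sigma^{-2j}R_j\pi$, where $R_j$ is a polynomial in $u$ of degree at most $2j$. Its coefficients depend on $\theta$ and $\sigma$, and are bounded by $C_j$. Define

$$\kappa_v=\sum_{j<q}\frac{(-v\Delta/2)^j}{j!}\,\pi.$$

Then $\int\kappa_v\,dy=1$. Moreover, $\kappa_{\varsigma^2}=(1+R)\pi$ with $|R|\le C_q\varepsilon(1+|u|)^{2q}$.

Let $H_v$ denote convolution in $\theta$ with $\mathcal N(0,vI_k)$. Differentiating gives a telescoping sum:

$$\frac{d}{dv}H_v\kappa_v=\frac{(-v)^{q-1}}{(q-1)!}\,H_v(\Delta/2)^q\pi.$$

Integrating over $[0,\varsigma^2]$ shows that $\|H_{\varsigma^2}\kappa_{\varsigma^2}-\pi\|_{L^1(dy)}\le C_q\varepsilon^q$ at every $\theta$.

Let $\tilde R$ be $R$ clipped to $[-1,1]$. Then

$$\int|R-\tilde R|\,\pi\,dy\le\int|R|^q\,\pi\,dy\le C_q\varepsilon^q.$$

Given $\theta'$, propose $y\sim\pi(\cdot\mid\theta')$ and accept it with probability $(1+\tilde R)/2$. Each trial succeeds with probability at least $1/3$. The accepted value has a density within $C_q\varepsilon^q$ of $\kappa_{\varsigma^2}(\cdot\mid\theta')$ in $L^1$. Averaging over $\theta'$ proves the lemma. ■

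**Proof of Theorem 3** Suppose that a weak learner runs in time $\omega^{A}$. Since $\beta(k-r)<r$, we have $M\ge\omega^{c_0}$ for some $c_0>0$. Given an LWE dimension $\ell$, let $\omega$ be a sufficiently large fixed power of $\ell$, so that $M\ge\ell^4$ and $d\ge r\ell$. Put $\sigma_1=\sigma/\ell$, and choose $B$ with $\ell^{-B}\le\sigma_1^2$. As usual, real numbers are carried to polynomially many bits.

*A Gaussian that is uniform on the torus.* Define $\Sigma=\omega^2G^\top G+\sigma_1^2I_k$. For every nonzero $n\in\mathbb Z^k$,

$$n^\top\Sigma n=\|\lambda_n\|^2+\sigma^2\|n\|^2/\ell^2\ge cM/\ell^2\ge c\ell^2.$$

Indeed, if $k=r$ or $\|n\|\le t$, regularity bounds the first term. Otherwise $\sigma^2\|n\|^2\ge\psi(t)\ge M/2$.

By the Fourier expansion of its density, $\mathcal N(0,\Sigma/\ell)$ modulo $2\pi$ is close to uniform on $\mathbb T^k$. The total variation distance is at most

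$$\sum_{n\ne0}e^{-n^\top\Sigma n/2\ell}\le e^{-c\ell/4}\sum_ne^{-\sigma^2\|n\|^2/4\ell^3}\le\mathrm{poly}(\ell)\,e^{-c\ell/4}. \tag{11}$$

*Generating one example.* Stack $k$ fresh samples from the LWE challenge as rows. This gives columns $\mathbf a_1,\dots,\mathbf a_\ell\in\mathbb T^k$ and a last column $\theta'\in\mathbb T^k$.

Consider independent $X\sim\mathcal N(0,I_r)$ and $E\sim\mathcal N(0,I_k)$, and put

$$\Theta=(\omega G^\top X+\sigma_1E)/\sqrt\ell\ \sim\ \mathcal N(0,\Sigma/\ell).$$

For each $l\le\ell$, draw $\Theta_l$ from the law of $\Theta$ given $\Theta\equiv\mathbf a_l\pmod{2\pi}$. Then draw $(X_l,E_l)$ from its Gaussian law given $\Theta=\Theta_l$. Since $k$ is fixed, the first draw can be made with exponentially small error by enumerating the $\mathrm{poly}(\omega)$ points of the coset that have norm at most $\omega^2$.

By (11), the pairs $(X_l,E_l)$ are independent standard Gaussians, up to exponentially small total variation. Let $x$ be $(X_1,\dots,X_\ell)$, padded with fresh Gaussians to dimension $d$. Let $y$ be the output of Lemma 13 on $\theta'$, with $\varsigma^2=\sigma_1^2+\ell^{-B}$.

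*The two cases.* Suppose that the challenge has a secret $\mathbf s$. The map $O^\top x=\ell^{-1/2}\sum_l\mathbf s_lX_l$ has orthonormal rows. The entries of $\mathbf s$ are integers, so

$$\theta'\equiv\sum_l\mathbf s_l\Theta_l+e=\omega G^\top O^\top x+\frac{\sigma_1}{\sqrt\ell}\sum_l\mathbf s_lE_l+e\pmod{2\pi}.$$

The last two terms form a $\mathcal N(0,\varsigma^2I_k)$ vector independent of $x$. Hence $(x,y)$ is close in law to an example from the target (1).

If the challenge is uniform, then $\theta'$ is uniform and independent of $x$. It has the law of $\theta+\mathcal N(0,\varsigma^2I_k)$ with $\theta$ uniform. So $(x,y)$ is close in law to $(x,F(\theta)+\sigma\xi)$, with $\theta$ independent of $x$.

In both cases $\varepsilon\le2/\ell^2$. For a large constant $q$, the total error over $2\omega^A$ examples is $o(1)$.

Run the learner, rejecting if it exceeds its time bound, and clip its output to the range of $F$. In the first case, with probability at least $2/3-o(1)$, its mean squared test error is at most $\sigma^2+\mathrm{Var}(F)/2$. In the second case, every predictor has mean squared test error at least $\sigma^2+\mathrm{Var}(F)$. By Chebyshev's inequality, a constant number of test examples separates the two cases. This contradicts LWE. ■

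## Appendix D. Proof of Theorem 4

When $k$ grows, the number of relevant terms in (6) is no longer bounded, so Lemma 10 does not apply. We use a different argument. Weighting the inputs by a steep exponential of the label concentrates $z$ near a single peak of the target. Moments of order at most four detect this concentration.

**Proof of (a)** Write the target as $f(z)=\langle a,\varphi(z)\rangle$, where $\langle\varphi(z),\varphi(z')\rangle=\mathcal K(z-z')$. Then $\|\varphi(z)\|=1$, and $\varphi$ is $(\omega/\sqrt\kappa)$-Lipschitz. Let $B=\{\|z\|\le\omega/2\}$ and $H=\sup_B|f|$. The set $\varphi(B)$ has $\rho$-covering number at most $(C\omega^2/\rho)^r$ for $\rho\le2$. So Dudley's entropy bound gives $\mathbb EH\le C\sqrt{\log\omega}$.

*Concentration.* For $\vartheta>0$, let $\mu$ be the probability measure on $B$ with density proportional to $e^{\vartheta f(z)-\|z\|^2/2}$. Gaussian integration by parts in $a$ gives

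$$\mathbb E_a\int f\,d\mu=\vartheta\,\mathbb E_a\iint\big(1-\mathcal K(z-z')\big)\,d\mu(z)\,d\mu(z').$$

The left side is at most $\mathbb EH$. The integrand on the right is nonnegative, and it is at least $\kappa$ when $\|z-z'\|\ge1$.

Take $\vartheta=C_1\sqrt{\log\omega}$ with $C_1$ large. By Markov's inequality, with probability at least $1-\delta/2$,

$$\mu^{\otimes2}(\|z-z'\|\ge1)\le10^{-3},\qquad H\le C\sqrt{\log\omega},\qquad\|a\|\le C\sqrt k.$$

Fix such an $a$.

*Realising the weights through the labels.* Let $y_0=H+\vartheta\sigma^2$ and $T(y)=e^{-\vartheta|y-y_0|}$. We have

$$e^{\vartheta(y-y_0)}\mathbb 1_{y\le y_0}\le T(y)\le e^{\vartheta(y-y_0)}.$$

For $z\in B$, tilting the noise by $e^{\vartheta y}$ moves the mean of $y$ to $f(z)+\vartheta\sigma^2\le y_0$. Therefore

$$\frac12\le\frac{\mathbb E[T(y)\mid z]}{\exp\big(\vartheta(f(z)-H)-\vartheta^2\sigma^2/2\big)}\le1\qquad(z\in B).$$

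In particular, $Z:=\mathbb E\,T(y)\ge\omega^{-C}$. Let $\nu$ be the law of $z$ reweighted by $T(y)/Z$. Then $\nu\le2\mu$ on $B$, and $\nu(B^c)\le e^{-c\omega^2}/Z$. So $\nu^{\otimes2}(\|z-z'\|<1)\ge0.99$ for large $\omega$.

*Four moments suffice.* Fix a unit vector $e$. Put $W=\langle e,z-z'\rangle/\sqrt2$, with $z$ and $z'$ drawn independently from $\nu$. Then

$$\mathbb E(1-W^2/3)^2\ge0.99\cdot(5/6)^2>0.68.$$

The left side is a polynomial in the first four moments of $\langle e,z\rangle$. It equals $2/3$ at the standard Gaussian moments. So for some $p\in\{1,2,3,4\}$ and an absolute constant $c>0$,

$$\big|\mathbb E[T(y)\,\mathrm{He}_p(\langle e,z\rangle)]\big|=Z\,\Big|\int\mathrm{He}_p(\langle e,z\rangle)\,d\nu\Big|\ge cZ.$$

Now $T(y)=\mathbb E_se^{\mathrm is(y-y_0)}$, where $s$ is Cauchy with scale $\vartheta$. The generating function of the Hermite polynomials gives

$$\partial_e^p\Phi_s(0)=\mathrm i^p\,\mathbb E[e^{\mathrm isy}\,\mathrm{He}_p(\langle e,z\rangle)],$$

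which has modulus at most $5$. Since $P(|s|>S)\le\vartheta/S$, some $|s|\le10\vartheta/(cZ)$ satisfies $|\partial_e^p\Phi_s(0)|\ge cZ/2$.

Thus the model is $(3,\omega^C,\omega^{-C})$-visible. Lemma 5, with $L=C\omega\sqrt k$ and failure probability $\delta/2$, gives the stated cost.

*Gaussian frequencies.* For large $k$, we have $\frac1k\sum_j\|g_j\|^2\le2r$ with probability at least $1-\delta/2$. On this event, $\mathcal K$ is $\omega\sqrt{2r}$-Lipschitz. For $\|z\|\ge1$, we have $\mathbb E\,\mathcal K(z)=e^{-\omega^2\|z\|^2/2}\le0.1$. So Hoeffding's inequality gives $P(\mathcal K(z)>0.4)\le e^{-ck}$.

The annulus $1\le\|z\|\le\omega$ has a net of mesh $0.1/(\omega\sqrt{2r})$ with at most $(C\omega^2)^r$ points. For $k\ge C\log\omega$, a union bound gives $\mathcal K\le1/2$ on the whole annulus, with total failure probability at most $\delta$. ■

**Proof of (b)** With probability at least $1-\delta/2$, we have $\|a\|^2\le Ck$. In the integral defining $\pi_n$, shift each $\theta_j$ by $-\mathrm i\,\mathrm{sign}(n_j)$. On the new contour, $|\mathrm{Im}\,F|\le2\|a\|$. As in (8),

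$$\|\pi_n\|_{L^1}\le e^{-\|n\|_1+Ck},$$

where $C$ now also depends on $\sigma$.

Put $T=2(A+2)\log\omega$ and $\mathcal I=\{n:0<\|n\|_1\le T\}$. If $k\le c\log\omega$ with $c$ small, then

$$\sum_{\|n\|_1>T}\|\pi_n\|_{L^1}\le e^{Ck-T/2}\sum_ne^{-\|n\|_1/2}\le\omega^{-A-1}.$$

For every $\eta\in(0,1)$,

$$|\mathcal I|\le e^{\eta T}\sum_ne^{-\eta\|n\|_1}\le e^{\eta T}(3/\eta)^k.$$

Choosing first $\eta$ and then $c$ small gives $|\mathcal I|\le\omega^{1/4}$. Each nonzero $n$ satisfies $P(\|\lambda_n\|\le\sqrt\omega)\le\omega^{-1/2}$. So with probability at least $1-\omega^{-1/4}$, all $n\in\mathcal I$ have $\|\lambda_n\|>\sqrt\omega$.

Finally, $\|\hat F\|_1^2\le\|a\|^2=2k\,\mathrm{Var}(F)$. Hence Lemma 12 applies with $\zeta=\omega^{-A-1}$ and tolerance $\omega^{-A}$. It gives $Q+1\ge\omega^{-2A-3}e^{d/8}$, and therefore $Q\ge e^{d/16}$ when $d\ge C\log\omega$. ■
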